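# All Sublinear Rates of Minimax Regret on Patterns Modulo a Group, with Their Leading Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern of a sequence is its orbit under all permutations of the alphabet. We allow an arbitrary permutation group instead, so that features such as a hierarchy on the symbols can be retained. For every group whose minimax regret or redundancy over iid sources is sublinear, we find the first-order asymptotics of both quantities. The possible orders are $n^{d/(d+2)}$ and $n/(\log^{(r)}n)^{2/d}$, where $\log^{(r)}$ is the iterated logarithm. Each leading constant is an explicit function of a rational invariant of the group and a constant depending only on $d$. For example, ordinary patterns have regret $(c+o(1))n^{1/3}$, and two-level nested patterns have regret $(4c^3/27+o(1))\,n/\log^2 n$ with the same $c$. The main tool is a form of divergence covering that passes from one level of a hierarchy to the next with no first-order loss.

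**Keywords:** Patterns, nested partitions, minimax regret, divergence covering, permanents, oligomorphic groups

## 1. Introduction

What does it cost to predict a sequence over an infinite alphabet if we forget only part of the identity of its symbols? If nothing is forgotten, universal prediction under log-loss is impossible (Kieffer, 1978). If only the equalities between symbols are kept, we obtain the *pattern*, and prediction becomes possible. For patterns, the minimax redundancy $\bar R_n$ and minimax regret $\hat R_n$ satisfy

$$\Omega(n^{1/3})\le \bar R_n\le \hat R_n\le O\big(n^{1/3}\log^{4/3}n\big). \tag{1}$$

The lower bound is due to Acharya et al. (2012, 2013), and the upper bound to Tang (2022).

Large alphabets often have structure that the pattern destroys: words share stems, species belong to genera, and timestamps are ordered. We specify what is forgotten by a group $G$ of permutations of the alphabet, and predict the $G$-orbit of the sequence. Write $\hat R_n(G)$ and $\bar R_n(G)$ for the minimax regret and redundancy over all iid sources.

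Our main result lists every sublinear behavior of these quantities. It refers to the class of *tame* groups, each of which has a *signature* $(r,d,v)$ that can be read from its construction. These terms and the constants below are defined in Sections 1.1 to 1.3.

**Theorem 1** *There are constants $0<\bar\kappa_d\le\hat\kappa_d<\infty$, for $d\ge1$, and $c_0>0$ such that the following holds for every permutation group $G$ of a countably infinite alphabet.*

*(a) Suppose $G$ is tame with signature $(r,d,v)$. For both $(R,\kappa)=(\hat R,\hat\kappa)$ and $(R,\kappa)=(\bar R,\bar\kappa)$, we have $R_n(G)=(1+o(1))\rho_{r,d,v}(n)$, where*

$$\rho_{r,d,v}(n)=\begin{cases}\dfrac{d+2}{d}\left(\dfrac{d\,v\,\kappa_d}{2}\right)^{2/(d+2)}n^{d/(d+2)}, & r=0,\\[3mm] n\left(\dfrac{v\,\kappa_d}{\log^{(r)}n}\right)^{2/d}, & r\ge1.\end{cases} \tag{2}$$

*The signatures that occur are exactly those with integers $r\ge0$, $d\ge1$ and $d!\,v\ge1$.*

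*(b) If $G$ is not tame, then $\hat R_n(G)\ge\bar R_n(G)\ge c_0n$ for all large $n$. Moreover, $\hat R_n(G)$ is within a constant factor of the logarithm of the number of $G$-profiles of size $n$ (both may be infinite).*

Here are some instances.

| What is retained | Signature | Regret or redundancy |
|---|---|---|
| Equality of symbols | $(0,1,1)$ | $\sim3(\kappa_1/2)^{2/3}n^{1/3}$ |
| Equality, and which of two texts each occurrence comes from | $(0,2,1)$ | $\sim2\sqrt{\kappa_2n}$ |
| Equality of words and equality of their stems | $(1,1,1)$ | $\sim\kappa_1^2\,n/\log^2n$ |
| Equality at three nested levels | $(2,1,1)$ | $\sim\kappa_1^2\,n/(\log\log n)^2$ |
| Relative order of rational numbers | not tame | $\Theta(n)$ |

The first row closes the gap in (1), and the theorem shows that no group has a smaller rate. For the nested models, we know of no earlier bounds other than those obtained by counting profiles. In the third row, counting gives only $O(n/\log n)$.

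Our starting point is Tang's use of Kullback-Leibler (KL) divergence covering to bound regret by a quantity of the form $\log|\mathcal Q|+n\varepsilon$. We keep this form, but replace the set of centers $\mathcal Q$ by a finite measure. The key estimate, Lemma 8, says that adding a level to a hierarchy exponentiates the resulting entropy and leaves $\varepsilon$ almost unchanged.

### 1.1. Patterns and Profiles of a Group

Logarithms are natural. We write $\mathbb H$ for entropy, $I$ for mutual information, $|\cdot|$ for the size of a multiset or the mass of a measure, and $\|\cdot\|$ for the Euclidean norm.

**Definition 2** *Let $G$ permute a countable alphabet $\mathcal X$. The $G$-pattern of $x^n\in\mathcal X^n$ is its orbit under $(x_1,\dots,x_n)\mapsto(gx_1,\dots,gx_n)$. Its $G$-profile is the orbit of the multiset $\{x_1,\dots,x_n\}$. The set of $G$-profiles of size $n$ is denoted by $\Phi_G^n$.*

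For the full symmetric group $S_\infty$ these are the usual patterns and profiles. Replacing $G$ by its closure under pointwise convergence changes neither, so we assume that $G$ is closed.

We will often use Poisson sampling. An *intensity* is a finite measure $\lambda$ on $\mathcal X$. Draw each symbol $x$ an independent $\mathrm{Poisson}(\lambda(x))$ number of times, and let $P_\lambda$ be the law of the resulting $G$-profile. Conditionally on its size being $n$, this is the profile of $n$ iid draws from $\lambda/|\lambda|$.

### 1.2. Tame Groups and Their Signatures

The product $G_1\times G_2$ acts on the disjoint union of the two alphabets. If $H$ acts on $\mathcal X$, the wreath product $H\wr S_\infty$ acts on countably many copies of $\mathcal X$, called *blocks*. It permutes the blocks arbitrarily and applies a separate element of $H$ inside each. Thus an $(H\wr S_\infty)$-profile is a finite multiset of nonempty $H$-profiles.

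**Definition 3** *A group is tame if, up to renaming symbols, it can be built from groups on finite alphabets by finitely many products, wreath products with $S_\infty$, and passages to a supergroup of finite index. On infinite alphabets, signatures are assigned as follows.*

1. *If $F$ is a group of permutations of $d$ symbols, then $F\wr S_\infty$ has signature $(0,d,1/|F|)$.*
2. *If $H$ has signature $(r,d,v)$, then $H\wr S_\infty$ has signature $(r+1,d,v)$.*
3. *Passing to a supergroup of finite index does not change the signature. Neither does taking a product with a group on a finite alphabet.*
4. *The product of groups with signatures $(0,d,v_1)$ and $(0,d,v_2)$ has signature $(0,d,v_1+v_2)$. Any other product has the lexicographically larger of the two signatures.*

We prove (2) for the signature given by any construction. Since distinct signatures give distinct asymptotics, the signature does not depend on the construction.

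Every tame group satisfies

$$\sum_{n\ge0}|\Phi_G^n|\,z^n<\infty\qquad\text{for }0<z<1. \tag{3}$$

This is clear for finite alphabets. Products multiply the series, and supergroups can only decrease it. For $H\wr S_\infty$ the series equals $\prod_{\psi}(1-z^{|\psi|})^{-1}$, taken over nonempty $H$-profiles, and this converges when the series for $H$ does.

### 1.3. Regret, Redundancy and the Constants

For a family of distributions with densities $p_\theta$, the minimax regret and redundancy are

$$\hat R=\inf_q\sup_{\theta,y}\log\frac{p_\theta(y)}{q(y)}=\log\int\sup_\theta p_\theta,\qquad \bar R=\inf_q\sup_\theta D(p_\theta\|q)=\sup_{\text{priors}}I(\theta;Y). \tag{4}$$

The two identities are Shtarkov's formula (Shtarkov, 1987) and the redundancy-capacity theorem (see Haussler, 1997). The infima are attained when finite. We define $\hat R_n(G)$ and $\bar R_n(G)$ using the laws of the $G$-pattern of $n$ iid draws, over all distributions on $\mathcal X$. Tang allows at most $n$ symbols in the support, so our upper bounds also apply to her class.

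**A statement written without a hat or bar is asserted for both versions.**

We use two standard facts. First, processing the observation by a channel that does not depend on $\theta$ cannot increase $R$. In particular, $R_n(G)$ is nondecreasing in $n$. Also, patterns and profiles give the same $R_n(G)$, because the pattern can be simulated by randomly ordering any multiset in the profile. Second, applying a map that is at most $k$-to-one decreases $R$ by at most $\log k$.

The constants in Theorem 1 come from a Gaussian problem.

**Definition 4** *Take $a$ independent vectors with laws $N(u_i,\frac14I_d)$, where $u_1,\dots,u_a\in[0,\ell]^d$ are unknown, and observe their unordered multiset. Let $U_{a,\ell}$ be the minimax regret or redundancy of this family, with $U_{0,\ell}=0$. Put*

$$g_\ell(x)=\log\sum_{a\ge0}e^{U_{a,\ell}-xa},\qquad \kappa_d=\inf_{\ell\in\{1,2,\dots\}}\ \ell^{-d}\int_{[0,\infty)^d}g_\ell(\|t\|^2)\,dt. \tag{5}$$

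Finiteness is proved in Lemma 10. For positivity, note that forgetting the order costs at most $\log a!$. Thus $U_{a,\ell}\ge aU_{1,\ell}-\log a!$, and $g_\ell(x)\ge e^{U_{1,\ell}-x}$. Integrating the maximal density over the cube gives $e^{\hat U_{1,\ell}}\ge\ell^d(2/\pi)^{d/2}$. The uniform prior gives $e^{\bar U_{1,\ell}}\ge\ell^d(2/(\pi e))^{d/2}$. Hence

$$\hat\kappa_d\ge2^{-d/2},\qquad\bar\kappa_d\ge(2e)^{-d/2}. \tag{6}$$

For ordinary patterns, the first inequality recovers the known lower bound of $(\frac32-o(1))n^{1/3}$ nats.

### 1.4. Earlier Work on Patterns and Orbits

Orlitsky and Santhanam (2004) and Orlitsky et al. (2004) placed pattern regret between the orders $n^{1/3}$ and $n^{1/2}$, the latter by counting profiles. Shamir (2006) studied the average case. Acharya et al. (2012, 2013) identified the exponent $1/3$. We follow them in using Poisson sampling and in grouping symbols by intensity. Tang (2022) improved their regret bound by covering monotone distributions, extending an argument of Yang and Barron (1999) to the worst case. Nested partitions of data appear, for example, in the models of Blei et al. (2010).

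Counting orbits of infinite permutation groups is a classical subject (Cameron, 1990). Building on Lachlan (1992), Bodor (2024) showed that the groups we call tame are the automorphism groups of the $\omega$-categorical monadically stable structures. The closest analogue of Theorem 1 is due to Braunfeld (2022). He showed that a subexponential number of orbits on $n$-element sets is either polynomial or has logarithm asymptotic to $cn^{1-1/k}$ or $cn/(\log^{(r)}n)^{1/k}$. We use the same structure theory, and our induction is modeled on his. However, orbit counts overestimate regret, as they already do for $S_\infty$, so the estimates inside the induction must be different.

We also borrow the sampling method of Maurey (see Pisier, 1981) and the method of boxes and corridors from statistical mechanics (Ruelle, 1969). The connection between pattern probabilities and permanents appears in Vontobel (2012).

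## 2. Overview of Proof

Section 3 introduces divergence majorants and shows that they bound both regret and redundancy. Section 4 turns a majorant for $H$ into one for $H\wr S_\infty$, using Brègman's permanent inequality and a small random sample of the blocks. The loss in this step is negligible when $H$ acts on an infinite alphabet.

When $H$ acts on a finite alphabet, a finer analysis is needed. Section 5 provides it by dividing the intensities into cubes, each of which converges to the model of Definition 4. Section 6 adds the matching lower bounds for products and wreath products, and completes the induction. Part (b) is proved in Appendix A.

## 3. Upper Bounds Using Divergence Majorants

Let $\Lambda_\tau$ be the set of intensities whose values are integer multiples of $\tau$. These have finite support. For a probability distribution $P$ and a measure $P'$ of mass at most one, write $D(P\|P')=\sum P\log(P/P')$. This is nonnegative, and it vanishes only if $P'=P$.

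**Definition 5** *A finite measure $s$ on $G$-profiles is an $(\varepsilon,\delta,\tau)$-majorant if, for every $\lambda\in\Lambda_\tau$, there is a measure $P'_\lambda$ of mass at most one with*

$$D(P_\lambda\|P'_\lambda)\le\delta|\lambda|,\qquad P'_\lambda\le e^{\varepsilon|\lambda|}s. \tag{7}$$

*Let $h_G(\varepsilon,\delta,\tau)$ be the infimum of $\log|s|$ over these majorants.*

Regret requires $\delta=0$. For redundancy we will take $\delta$ positive but much smaller than $\varepsilon$.

**Lemma 6** *Let $\varepsilon,\delta\in[0,1]$ and $\tau>0$ depend on $n$, with $\tau\to0$. Then*

$$\hat R_n(G)\le h_G(\varepsilon,0,\tau)+(\varepsilon+\tau)n+O(\log n), \tag{8}$$

$$\bar R_n(G)\le(1+o(1))\Big[h_G(\varepsilon,\delta,\tau)+\big(\varepsilon+\delta+\tau\log\tfrac1\tau\big)n\Big]. \tag{9}$$

**Proof** Fill an urn with $M$ balls labeled by iid draws from the source $P$. Let $\lambda\in\Lambda_\tau$ be $\tau$ times the vector of label counts. Its mass is $\mu=\tau M$.

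For (8), take $M=\lceil n/\tau\rceil$. Drawing $n$ balls without replacement produces an iid sample from $P$. Given the urn, the probability of any profile $\varphi$ is at most $\prod_{i<n}(1-i/M)^{-1}\le e^{\tau n}$ times its probability under sampling with replacement. The latter probability is

$$\frac{P_\lambda(\varphi)}{\Pr(\mathrm{Poisson}(\mu)=n)}\le O(\sqrt n)\,e^{\varepsilon n}s(\varphi).$$

Average over the urn and apply (4).

For (9), choose $M$ so that $\mu=(1+o(1))n$ and $M(1-e^{-\tau})\ge n+n^{2/3}$. Give $P$ any prior. Draw $N\sim\mathrm{Poisson}(\mu)$ balls with replacement, and let $\Psi$ be the $G$-pattern of their labels. Let $T\in\{0,1\}^N$ mark the draws that repeat an earlier ball.

The expected number of marks is at most $\mu\tau/2$. Coding each mark with probability $\tau$ gives $\mathbb H(T\mid N)\le\mu\tau\log(1/\tau)$ for small $\tau$.

The string $T$ is independent of $P$. With probability $1-o(1)$ it has at least $n$ unmarked positions, and the first $n$ of them carry an iid sample from $P$. If $\Psi_n$ denotes the $G$-pattern of such a sample, then

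$$(1-o(1))I(P;\Psi_n)\le I(P;\Psi,T)\le I(\lambda;\Psi)+\mathbb H(T\mid N).$$

The profile is sufficient for $\Psi$, so (7) gives

$$I(\lambda;\Psi)\le\mathbb E\,D\big(P_\lambda\,\big\|\,s/|s|\big)\le\log|s|+(\varepsilon+\delta)\mu.$$

Taking the supremum over priors proves (9). ∎

**Lemma 7** *The function $h_G$ is nonincreasing in $\varepsilon$. At fixed $(\varepsilon,\delta,\tau)$:*

1. *if the alphabet has $d<\infty$ symbols, then $h_G\le d\log(1+1/(\varepsilon\tau))$;*
2. *if $G\subseteq G'$, then $h_{G'}\le h_G$;*
3. *$h_{G_1\times G_2}\le h_{G_1}+h_{G_2}$.*

**Proof** Monotonicity is immediate. For the first claim, take $s=\sum_{\lambda\in\Lambda_\tau}e^{-\varepsilon|\lambda|}P_\lambda$. For the second, push $s$ and $P'_\lambda$ forward to $G'$-profiles. The divergence does not increase, by the log-sum inequality. For the third, take product measures. ∎

By the same push-forward argument, it is always enough to construct a majorant for an observation that determines the profile.

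## 4. Adding a Level to the Hierarchy

**Lemma 8** *For each tame $H$ there is a constant $C_H$ such that, for $0<\tau\le1$,*

$$h_{H\wr S_\infty}(\varepsilon+\tau,\delta,\tau)\le\log2+C_H\,\tau^{-2}\exp\big(h_H(\varepsilon,\delta,\tau)\big). \tag{10}$$

**Proof** By (3), we can choose $B>0$ such that $\sum_{\psi}e^{-B|\psi|}\le1/2$, where $\psi$ ranges over nonempty $H$-profiles. Put $p=\tau^2/(B+1)$.

Let $s$ be a majorant for $H$. The $H$-orbits of nonzero intensities in $\Lambda_\tau$ correspond to the nonempty $H$-profiles $\psi$, and the orbit corresponding to $\psi$ has mass $\tau|\psi|$. For each orbit, fix a measure $P'_\psi$ satisfying (7), and put $f_\psi=e^{-\varepsilon\tau|\psi|}P'_\psi$. Then $f_\psi\le s$ and $|f_\psi|\le1$.

Consider an intensity $\lambda\in\Lambda_\tau$ for $H\wr S_\infty$ whose nonzero blocks correspond to $\psi_1,\dots,\psi_K$. Note that $K\le|\lambda|/\tau$. Observe the $H$-profiles $\varphi_1,\dots,\varphi_K$ of these blocks in uniformly random order, including any empty ones. This determines the $(H\wr S_\infty)$-profile.

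Let $P'_\lambda$ be the symmetrization of $\bigotimes_iP'_{\psi_i}$. It satisfies the divergence condition in (7), and

$$e^{-\varepsilon|\lambda|}P'_\lambda(\varphi_1,\dots,\varphi_K)=\frac1{K!}\operatorname{perm}\big(f_{\psi_i}(\varphi_j)\big)_{i,j}. \tag{11}$$

*Bounding the permanent.* Brègman (1973) proved that a zero-one matrix with positive column sums $k_j$ has permanent at most $\prod_j(k_j!)^{1/k_j}$. A vector in $[0,1]^K$ with sum $c$ is a convex combination of zero-one vectors with at most $\lceil c\rceil$ ones. The permanent is linear in each column, so the bound extends to entries in $[0,1]$ and column sums $c_j$, with $k_j=\lceil c_j\rceil$ (compare Soules, 2003).

For $k=\lceil c\rceil\ge1$, the inequality $k!\le e\sqrt k\,(k/e)^k$ gives

$$e\,(k!)^{1/k}\le ke^{1/\sqrt k}\le k+2\sqrt k\le(1+p)(c+2/p).$$

We may assume that the matrix in (11) has no zero column. Divide column $j$ by $s(\varphi_j)$ and apply these bounds. With $f=\sum_if_{\psi_i}$, we obtain

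$$\operatorname{perm}\big(f_{\psi_i}(\varphi_j)\big)\le e^{pK-K}\prod_{j=1}^K\Big(f+\frac{2s}p\Big)(\varphi_j). \tag{12}$$

*Sampling the blocks.* Let $\xi_i$ be independent $\mathrm{Bernoulli}(p)$ variables. Given $y_i\in[0,1]$, put $X=\sum_i\xi_iy_i/p$, and let $X_{-i}$ be the same sum without its $i$th term. Then

$$1=\mathbb E\frac{X+2/p}{X+2/p}=\sum_i\mathbb E\frac{y_i}{X_{-i}+(y_i+2)/p}+\mathbb E\frac{2/p}{X+2/p}\ge\mathbb E\frac{\sum_iy_i+2/p}{X+3/p}.$$

By Jensen's inequality,

$$\mathbb E\log(X+3/p)\ge\log\Big(\sum_iy_i+2/p\Big). \tag{13}$$

For any finite list $\sigma$ of nonempty $H$-profiles, let $k_\sigma$ be its length, and put

$$m_\sigma=\sum_{\psi\in\sigma}|\psi|,\qquad f_\sigma=\frac1p\sum_{\psi\in\sigma}f_\psi.$$

Take $\sigma=(\psi_i:\xi_i=1)$, so that $\mathbb Ek_\sigma=pK$ and $\mathbb Em_\sigma=p|\lambda|/\tau$. Apply (13) for each $j$, with $y_i=f_{\psi_i}(\varphi_j)/s(\varphi_j)$. This gives

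$$\mathbb E\Big[\sum_j\log\Big(f_\sigma+\frac{3s}p\Big)(\varphi_j)-\frac{k_\sigma}p-Bm_\sigma\Big]\ge\sum_j\log\Big(f+\frac{2s}p\Big)(\varphi_j)-K-\frac{Bp|\lambda|}\tau.$$

Some list $\sigma$ achieves at least this expectation. Also, $pK+Bp|\lambda|/\tau\le\tau|\lambda|$. Combining these facts with (11) and (12),

$$e^{-(\varepsilon+\tau)|\lambda|}P'_\lambda(\varphi_1,\dots,\varphi_K)\le\sum_\sigma e^{-k_\sigma/p-Bm_\sigma}\,\frac1{K!}\prod_{j=1}^K\Big(f_\sigma+\frac{3s}p\Big)(\varphi_j), \tag{14}$$

where the sum now runs over all finite lists.

*Summing.* The right side of (14) defines a measure on finite tuples that does not depend on $\lambda$, so it is a majorant. Since $|f_\sigma|\le k_\sigma/p$, its mass is

$$\sum_\sigma e^{-Bm_\sigma}\exp\Big(|f_\sigma|-\frac{k_\sigma}p+\frac{3|s|}p\Big)\le e^{3|s|/p}\sum_{k\ge0}2^{-k}=2e^{3|s|/p}.$$

This proves (10) with $C_H=3(B+1)$. ∎

## 5. Regret on the First Level

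In this section $G=F\wr S_\infty$, where $F$ permutes $d$ symbols. Each block produces a count vector in $\mathbb Z_{\ge0}^d$, and the profile is the multiset of $F$-orbits of the nonzero vectors. Square roots of vectors are taken coordinatewise. Constants denoted by $C$ depend only on $d$, unless a subscript indicates otherwise.

### 5.1. A Single Cube

Fix an integer $\ell\ge1$. For $b\in\mathbb Z_{\ge0}^d$, let $\mathcal C_b=b+[0,\ell]^d$. A *particle in $\mathcal C_b$* is a vector of independent Poisson counts with means $u_1^2,\dots,u_d^2$, for some $u\in\mathcal C_b$.

Let $U_a(b)$ be the minimax regret or redundancy of the multiset of $a$ independent particles in $\mathcal C_b$, with zero vectors included. Put

$$g(b,x)=\log\sum_{a\ge0}e^{U_a(b)-xa}.$$

**Lemma 9** *For all $b$, all $a\ge1$ and all $x>0$,*

$$\hat U_a(b)\le C\ell^d\log^{d+1}(2a),\qquad\hat g(b,x)\le\ell^d\omega(x),\quad\text{where }\omega(x)=Cx^{-1/8}e^{-x/2}.$$

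**Proof** First take $\ell=1$. We show that, for each integer $k\ge0$, the particle laws $p_u$ have approximations $\tilde p_u$ in a linear space $V$ of dimension at most $k^d$, such that

$$\sum_N\mathcal E(N)\le C2^{-k},\qquad\text{where }\mathcal E(N)=\sup_u|p_u(N)-\tilde p_u(N)|. \tag{15}$$

Consider one coordinate. If $b=0$, truncate to $N<k$ and use $p_u(N)\le1/N!$. If $b\ge1$, write the mean as $b^2e^{\theta/b}$ with $\theta\in[0,2]$, and put $X=(N-b^2)/b$. The likelihood ratio with respect to $\mathrm{Poisson}(b^2)$ is $e^{\theta X-\chi(\theta)}$, where

$$\chi(\theta)=b^2(e^{\theta/b}-1-\theta/b)\in[0,e^{|\theta|}]\qquad\text{for all real }\theta.$$

Replace $e^{\theta X}$ by its first $k$ Taylor terms. The error is at most $2^{-k}e^{4|X|}$, and $\mathbb Ee^{4|X|}\le e^{\chi(4)}+e^{\chi(-4)}\le C$. This proves (15) for one coordinate. The case $k=0$ shows that $\sum_N\sup_up_u(N)\le C$, so taking products over the coordinates proves (15) in general.

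Choose $k=O(\log 2a)$ so that $\sum_N\mathcal E(N)\le1/a$. For each $j\le a$, the symmetrized products of $j$ functions $\tilde p_u$ have $\ell^1$ norm at most $e$. They lie in the $j$th symmetric power of $V$, which has dimension at most $(a+1)^{k^d}$.

By Auerbach's lemma, this space has a basis of unit vectors $w_i$ whose coordinate functionals have norm one. Each such product is therefore bounded pointwise in absolute value by $e\sum_i|w_i|$, a function of mass at most $e(a+1)^{k^d}$.

Now expand the symmetrized product of $a$ particle laws using $p_u=\tilde p_u+(p_u-\tilde p_u)$. Group the terms by the set of positions that receive an error factor, and bound each error factor by $\mathcal E$. The Shtarkov sum is then at most

$$\sum_{j=0}^a\binom aj a^{-j}\,e\,(a+1)^{k^d}\le e^2(a+1)^{k^d}.$$

This proves the first bound for $\ell=1$. It implies $\hat U_a(b)\le Ca^{1/9}\le xa/2+Cx^{-1/8}$. Hence

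$$\hat g(b,x)\le\log\Big(1+\frac{\exp(Cx^{-1/8})}{e^{x/2}-1}\Big)\le\omega(x).$$

For general $\ell$, divide $\mathcal C_b$ into unit cubes and reveal the cube of each particle's parameter. The Shtarkov sum is at most the sum, over allocations of the $a$ particles, of the products of the Shtarkov sums of the unit cubes. Both bounds follow. ∎

For $N\sim\mathrm{Poisson}(u^2)$, let $Z=\sqrt{N+\upsilon}$, where $\upsilon$ is independent and uniform on $[0,1)$. Observing $Z$ is equivalent to observing $N$. Its density at $z\ge0$ is $2z\,p_u(\lfloor z^2\rfloor)$. Stirling's formula and the inequality $N\log(N/u^2)-N+u^2\ge(\sqrt N-u)^2$ give

$$2z\,p_u(\lfloor z^2\rfloor)\le2e\cdot e^{-(z-u)^2/2}. \tag{16}$$

Stirling's formula also shows that the density is $\sqrt{2/\pi}\,e^{-2(z-u)^2}+o(1)$ as $u\to\infty$, uniformly for bounded $z-u$.

**Lemma 10** *If all coordinates of $b$ tend to infinity and $x_b\to x>0$, then $g(b,x_b)\to g_\ell(x)$. In particular, $g_\ell\le\ell^d\omega$ and $\kappa_d<\infty$.*

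**Proof** Fix $a$. Replace each particle by $Z-b$, and put the particles in random order. Let $\Delta_b(z)$ be the largest absolute difference between the resulting density at $z$ and the corresponding Gaussian density, over all parameters in $[0,\ell]^{da}$. Then $\Delta_b\to0$ pointwise. By (16), all these densities share a Gaussian upper bound.

The Shtarkov integrals of the two families differ by at most $\int\Delta_b\to0$. The function $t\log t$ is Hölder continuous of order $1/2$ on bounded intervals. Writing mutual information as a difference of differential entropies, we see that the two mutual informations differ by $O(\int\Delta_b^{1/2})\to0$, uniformly over priors.

Thus $U_a(b)\to U_{a,\ell}$. Lemma 9 allows us to apply dominated convergence to the sum over $a$. ∎

### 5.2. The Upper Bound

From now on, put $\delta_\varepsilon=0$ when treating regret and $\delta_\varepsilon=\varepsilon^{21/20}$ when treating redundancy.

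**Lemma 11** *As $\varepsilon\to0$, we have $h_G(\varepsilon,\delta_\varepsilon,\varepsilon^2)\le(\kappa_d/|F|+o(1))\,\varepsilon^{-d/2}$.*

**Proof** Fix $\ell$, and choose a set $\mathcal B$ of representatives of the $F$-orbits on $\ell\mathbb Z_{\ge0}^d$. Let $\lambda\in\Lambda_{\varepsilon^2}$. After applying an element of $G$, we may regard each nonzero block of $\lambda$ as a particle in some $\mathcal C_b$ with $b\in\mathcal B$.

Let $a_b$ be the number of particles assigned to $\mathcal C_b$. Let $Y_b$ be their multiset, with law $P_b$. The $Y_b$ are independent, and together they determine the profile. Put $x_0=\varepsilon^3$, and $x_b=\varepsilon\|b\|^2$ for $b\ne0$. Then $\sum_bx_ba_b\le\varepsilon|\lambda|$.

*Regret.* Let $\hat Q_{b,a}$ attain $\hat U_a(b)$, and put $s_b=\sum_ae^{\hat U_a(b)-x_ba}\hat Q_{b,a}$. Then $P_b\le e^{x_ba_b}s_b$. So $\bigotimes_bs_b$ is a majorant with logarithmic mass $\sum_b\hat g(b,x_b)$.

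*Redundancy.* Call $b$ *far* if $\|b\|^2\ge\varepsilon^{-2/3}$. For cubes that are not far, keep the same $s_b$. For far cubes, let $\bar Q_{b,a}$ attain $\bar U_a(b)$. Let $s_b$ give mass one to the empty multiset, and on multisets of size $a\ge1$ let it equal

$$e^{\bar U_a(b)-x_ba}\big(\bar Q_{b,a}+\varepsilon\hat Q_{b,a}\big).$$

Then $\log|s_b|\le(1+\varepsilon)\bar g(b,x_b)$.

For an occupied far cube, let

$$L_b=\log\frac{P_b(Y_b)}{(\bar Q_{b,a_b}+\varepsilon\hat Q_{b,a_b})(Y_b)}.$$

We have $\mathbb EL_b\le\bar U_{a_b}(b)$. Also $L_b\le\hat U_{a_b}(b)+\log(1/\varepsilon)$ and $\mathbb Ee^{-L_b}\le2$. By Lemma 9, $\operatorname{Var}L_b\le C_\ell\,a_b\log^2(1/\varepsilon)$.

The far cubes contain at most $\varepsilon^{2/3}|\lambda|$ particles. Hence the sum $L=\sum_b(L_b-\bar U_{a_b}(b))$ over occupied far cubes satisfies

$$\mathbb EL\le0,\qquad\operatorname{Var}L\le C_\ell\,\varepsilon^{2/3}\log^2(1/\varepsilon)\,|\lambda|.$$

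Take $T=\varepsilon^{-2/5}$ and $s=e^T\bigotimes_bs_b$. Put $P=\bigotimes_bP_b$ and $P'=\min(P,e^{\varepsilon|\lambda|}s)$. For small $\varepsilon$, uniformly in $\lambda$,

$$D(P\|P')\le\mathbb E(L-T)_+\le\frac{\operatorname{Var}L}T\le\delta_\varepsilon|\lambda|.$$

Thus $s$ is a majorant. The extra term $T$ in its logarithmic mass is $o(\varepsilon^{-d/2})$.

*Summing over the cubes.* In both cases, the cube $b=0$ contributes $O(\varepsilon^{-3/8})=o(\varepsilon^{-d/2})$. Write the remaining sum as a sum over all nonzero $b\in\ell\mathbb Z_{\ge0}^d$, dividing each term by the size of its $F$-orbit. After multiplication by $\varepsilon^{d/2}\ell^d$, this is an integral over $t\in[0,\infty)^d$, where $b=\ell\lfloor t/(\ell\sqrt\varepsilon)\rfloor$.

For nonzero $b$ we have $x_b\ge\|t\|^2/(1+\sqrt d)^2$, so Lemma 9 gives an integrable upper bound. If $t$ has distinct positive coordinates, then for small $\varepsilon$ the point $b$ is far and its orbit has size $|F|$. By Lemma 10 and dominated convergence,

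$$\limsup_{\varepsilon\to0}\ \varepsilon^{d/2}\log|s|\le\frac1{|F|\,\ell^d}\int_{[0,\infty)^d}g_\ell(\|t\|^2)\,dt.$$

Take the infimum over $\ell$. ∎

Elementary calculus gives

$$\rho_{0,d,v}(n)=\min_{\varepsilon>0}\big(\varepsilon n+v\kappa_d\varepsilon^{-d/2}\big), \tag{17}$$

and the minimum is attained when $n=\frac d2v\kappa_d\varepsilon^{-1-d/2}$. Lemmas 6 and 11 therefore imply

$$R_n(F\wr S_\infty)\le(1+o(1))\rho_{0,d,1/|F|}(n). \tag{18}$$

### 5.3. The Lower Bound

**Lemma 12** *We have $R_n(F\wr S_\infty)\ge(1-o(1))\rho_{0,d,1/|F|}(n)$.*

**Proof** Define

$$\hat\Pi(\varepsilon)=\log\sum_\varphi\sup_\lambda e^{-\varepsilon|\lambda|}P_\lambda(\varphi),\qquad\bar\Pi(\varepsilon)=\sup\big[I(\lambda;\varphi)-\varepsilon\,\mathbb E|\lambda|\big].$$

In the second formula, the supremum is over random intensities of bounded mass, and $\varphi\sim P_\lambda$. We first prove that

$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\,\Pi(\varepsilon)\ge\kappa_d/|F|. \tag{19}$$

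*Separated cubes.* Fix a large integer $q$, and put $\ell=q^2$ and $\ell'=\ell+4q$. For $b\in\ell'\mathbb Z_{\ge0}^d$, define the window $W_b=b+[-q,\ell+q]^d$. Distinct windows are at distance at least $2q$.

Among the nonzero such $b$ with $\sqrt\varepsilon\,b\in[0,q]^d$, choose one representative of each $F$-orbit of size $|F|$. Call this set $\mathcal B$. We use only particles in the cubes $\mathcal C_b$ with $b\in\mathcal B$. Such a particle adds at most $x_b=\varepsilon\|b+(\ell,\dots,\ell)\|^2$ to $\varepsilon|\lambda|$.

We claim that, for some $\eta=\eta(q)>0$ tending to zero as $q\to\infty$,

$$\Pi(\varepsilon)\ge\sum_{b\in\mathcal B}\big(g(b,x_b+\eta)-\eta\big)-O_q(1). \tag{20}$$

*Proof of (20) for regret.* Let $S_a(b)$ be the part of the Shtarkov sum $e^{\hat U_a(b)}$ in which every count vector $N$ satisfies $\sqrt N\in W_b$. The windows of $\mathcal B$ and their images under $F$ are disjoint and exclude zero. Hence different families of such multisets give different profiles, and

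$$\hat\Pi(\varepsilon)\ge\sum_{b\in\mathcal B}\log\sum_aS_a(b)e^{-x_ba}.$$

By (16), uniformly in $b$,

$$\sum_{\sqrt N\notin W_b}\ \sup_{u\in\mathcal C_b}p_u(N)\le\zeta:=C\ell^de^{-(q-1)^2/4}.$$

Separating the observations that fall outside the window gives $e^{\hat U_a(b)}\le\sum_j\binom aj\zeta^jS_{a-j}(b)$. Choose $\eta\ge-\log(1-\zeta)$. Since $\sum_j\binom{k+j}j\zeta^j=(1-\zeta)^{-k-1}$, we obtain

$$\hat g(b,x_b+\eta)\le\eta+\log\sum_kS_k(b)e^{-x_bk}.$$

*Proof of (20) for redundancy.* Choose the parameters independently in each cube. First draw $a_b=a$ with probability proportional to $e^{\bar U_a(b)-(x_b+\eta)a}$, truncated at a large value. Then use a nearly capacity-achieving prior for $a_b$ particles. Let $Y=(Y_b)_{b\in\mathcal B}$ be the resulting multisets. Since $Y_b$ reveals $a_b$, the quantity

$$I(\lambda;Y)-\sum_b(x_b+\eta)\,\mathbb Ea_b$$

can be made arbitrarily close to $\sum_b\bar g(b,x_b+\eta)$. It remains to show that $\mathbb H(Y\mid\varphi)\le\eta\sum_b\mathbb Ea_b+O_q(1)$.

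To describe $Y$ given $\varphi$, first send the number of zero vectors. A geometric code costs at most $\eta/2$ per particle, plus $O_q(1)$. The decoder now knows the multiset of $F$-orbits of all the particles. Fix a representative $y$ of each orbit.

For a particle from $\mathcal C_b$ with count vector $N$, choose $\pi\in F$ with $\pi N=y$, and send $b'=\pi b$. This determines $b$, $\pi$ and $N$. Encode $b'\in\ell'\mathbb Z_{\ge0}^d$ with probability proportional to $\exp(-\operatorname{dist}(\sqrt y,W_{b'}))$.

At most one window is at distance less than $q$ from $\sqrt y$, so the normalizing constant is at most $1+Ce^{-q}$. The expected cost per particle is therefore at most

$$\mathbb E\operatorname{dist}(\sqrt N,W_b)+Ce^{-q}.$$

By (16), this tends to zero uniformly as $q\to\infty$. Choosing $\eta$ at least twice as large proves (20).

*Proof of (19).* By (20), Lemma 10 and Fatou's lemma,

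$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\Pi(\varepsilon)\ge\frac1{|F|(\ell')^d}\int_{[0,q]^d}\big(g_\ell(\|t\|^2+\eta)-\eta\big)\,dt. \tag{21}$$

Let $q\to\infty$. Then $\ell/\ell'\to1$, and the subtracted term vanishes. Since $\ell^{-d}g_\ell\le\omega$, extending the integral of the first term to $[0,\infty)^d$ changes the bound by $o(1)$.

For $\|t\|\ge\eta^{1/4}$ we have $\|t\|^2+\eta\le(1+\sqrt\eta)\|t\|^2$. As $g_\ell$ is decreasing,

$$\ell^{-d}\int_{[0,\infty)^d}g_\ell(\|t\|^2+\eta)\,dt\ge(1+\sqrt\eta)^{-d/2}\kappa_d-\int_{\|t\|\le\eta^{1/4}}\omega(\|t\|^2)\,dt=\kappa_d-o(1).$$

This proves (19).

*Returning to a fixed length.* Put $\Gamma(\varepsilon)=\max_m(R_m(G)-\varepsilon m)$. The maximum exists by (18). We claim that

$$\Pi(\varepsilon)\le\Gamma(\varepsilon-\varepsilon^2)+O(\log(1/\varepsilon)). \tag{22}$$

For regret, the inequality $\sup_\mu e^{-(1+\varepsilon)\mu}\mu^m/m!\le(1+\varepsilon)^{-m}$ gives $e^{\hat\Pi(\varepsilon)}\le\sum_me^{\hat R_m(G)}(1+\varepsilon)^{-m}$, which implies (22). For redundancy, let $m=|\varphi|$. Then (22) follows from

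$$I(\lambda;\varphi)\le\mathbb H(m)+\mathbb E\bar R_m(G),\qquad\mathbb Em=\mathbb E|\lambda|,\qquad\mathbb H(m)\le\varepsilon^2\mathbb Em+\log(1+\varepsilon^{-2}).$$

Write $A=\kappa_d/|F|$ and $\rho=\rho_{0,d,1/|F|}$. By (19) and (22), $\Gamma(\varepsilon)\ge(A-o(1))\varepsilon^{-d/2}$. Let $m_\varepsilon=y_\varepsilon\varepsilon^{-1-d/2}$ attain $\Gamma(\varepsilon)$. Then $m_\varepsilon\to\infty$, and (18) gives

$$(1+o(1))\rho(y_\varepsilon)-y_\varepsilon\ge A-o(1).$$

The strictly concave function $\rho(y)-y$ has maximum $A$, attained at $y=dA/2$. Hence $y_\varepsilon\to dA/2$, and $R_{m_\varepsilon}(G)\ge(1-o(1))\rho(m_\varepsilon)$.

Finally, fix $\beta<1$. Given $n$, choose $\varepsilon$ with $\frac d2A\varepsilon^{-1-d/2}=\beta n$. For large $n$ we have $m_\varepsilon\le n$, so $R_n(G)\ge(1-o(1))\rho(\beta n)$. Let $\beta\to1$. ∎

## 6. Regret on All Tame Groups

One more lemma supplies the remaining lower bounds.

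**Lemma 13** *For tame groups $G_1,\dots,G_K$, positive weights $w_i$ summing to one, and integers $m_i\ge0$,*

$$R_n(G_1\times\dots\times G_K)\ge\sum_i\Pr\big(\mathrm{Bin}(n,w_i)\ge m_i\big)\,R_{m_i}(G_i). \tag{23}$$

*Consequently, for tame $H$ and all $K,m\ge1$,*

$$R_n(H\wr S_\infty)\ge K\Big[\Pr\big(\mathrm{Bin}(n,1/K)\ge m\big)\,R_m(H)-\log K\Big]. \tag{24}$$

**Proof** Use sources $\sum_iw_iP_i$, with $P_i$ supported on the $i$th alphabet. The pattern consists of the alphabet used at each position and the $G_i$-patterns of the $K$ subsequences. Let $n_i$ be the lengths of these subsequences.

The Shtarkov sum of this family is $\mathbb E\exp\sum_i\hat R_{n_i}(G_i)$. Jensen's inequality and monotonicity in the length give (23) for regret. For redundancy, give the $P_i$ independent priors that nearly attain $\bar R_{m_i}(G_i)$. Conditionally on the alphabets used, the mutual informations add.

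For (24), use only $K$ blocks, with equal weights. Forgetting their labels is at most $K!$-to-one, so it costs at most $K\log K$. ∎

**Proof of Theorem 1** We prove part (a) by induction on the construction of $G$.

*Upper bound.* Let $\exp^{(r)}$ be the $r$-fold iterated exponential, with $\exp^{(0)}$ the identity. We claim that, as $\varepsilon\to0$,

$$h_G(\varepsilon+r\varepsilon^2,\delta_\varepsilon,\varepsilon^2)\le\exp^{(r)}\big((v\kappa_d+o(1))\,\varepsilon^{-d/2}\big). \tag{25}$$

For rule 1 of Definition 3, this is Lemma 11. For rule 2, apply Lemma 8 with $\tau=\varepsilon^2$. The factor $C_H\varepsilon^{-4}$ is absorbed by adding $O(\log(1/\varepsilon))$ to the innermost argument of the iterated exponential.

Rules 3 and 4 follow from Lemma 7. A finite alphabet contributes only $O(\log(1/\varepsilon))$. Two bounds with $r=0$ and the same $d$ add. In every other product, the smaller bound is absorbed into the $o(1)$ term of the larger one. This proves (25).

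Lemma 6 now gives, whenever $\varepsilon=\varepsilon_n\to0$,

$$R_n(G)\le(1+o(1))\Big[\varepsilon n+\exp^{(r)}\big((v\kappa_d+o(1))\varepsilon^{-d/2}\big)\Big]+O(\log n).$$

If $r=0$, use the minimizer in (17). If $r\ge1$, fix $\eta\in(0,1)$ and choose $\varepsilon$ so that $v\kappa_d\varepsilon^{-d/2}=(1-\eta)\log^{(r)}n$. The iterated exponential is then at most $n^{1-\eta/2}=o(\varepsilon n)$ for large $n$. Letting $\eta\to0$ proves the upper bound in (2).

*Lower bound.* Rule 1 is Lemma 12. Passing to a supergroup of index $k$ merges at most $k$ patterns at a time, so it costs at most $\log k$. A product has at least the regret and redundancy of either factor.

For signatures $(0,d,v_1)$ and $(0,d,v_2)$, use (23) with $w_i=v_i/(v_1+v_2)$ and $m_i=\lfloor w_in-n^{2/3}\rfloor$. Since $\rho_{0,d,v}(n)$ is homogeneous of degree one in $(v,n)$, the resulting bound is $(1-o(1))\rho_{0,d,v_1+v_2}(n)$.

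It remains to treat rule 2. Let $H$ have signature $(r,d,v)$. For $m\to\infty$ with $m=o(n)$, apply (24) with $K=\lfloor n/(m+m^{2/3})\rfloor\sim n/m$. This gives

$$R_n(H\wr S_\infty)\ge K\big[(1-o(1))\rho_{r,d,v}(m)-\log n\big]. \tag{26}$$

If $r=0$, take $\varepsilon=(v\kappa_d/\log n)^{2/d}$ and $m=\lceil d\log n/(2\varepsilon)\rceil$. By (17), $\rho_{0,d,v}(m)\sim\varepsilon m+\log n$. These two terms have the same order, so the right side of (26) is $(1-o(1))\varepsilon n=(1-o(1))\rho_{1,d,v}(n)$.

If $r\ge1$, take $m=\lceil(\log n)(\log\log n)^3\rceil$. Then $\log^{(r)}m\sim\log^{(r+1)}n$ and $\log n=o(\rho_{r,d,v}(m))$. The right side of (26) is $(1-o(1))\rho_{r+1,d,v}(n)$.

*The signatures that occur.* Since $|F|$ divides $d!$, the number $d!\,v$ is always a positive integer. Conversely, the product of $k$ copies of $S_d\wr S_\infty$ has signature $(0,d,k/d!)$. Applying rule 2 a further $r$ times gives $(r,d,k/d!)$.

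Part (b) is proved in Appendix A. ∎

**Remark 14** *The rates (2) can be attained sequentially without knowing $n$. The $G$-pattern of a sequence determines those of its prefixes, so an optimal distribution for horizon $k$ defines a predictor up to time $k$. Extend it arbitrarily after that time. Mixing these predictors with weights $1/(k(k+1))$ adds at most $2\log(n+1)$ to the loss at time $n$. We make no claim of computational efficiency, and we do not know closed forms for the constants in (5).*

## Appendix A. Groups That Are Not Tame

Every multiset of size $n$ has probability at least $n!/n^n\ge e^{-n}$ under its empirical distribution. Hence

$$\log|\Phi_G^n|-n\le\hat R_n(G)\le\log|\Phi_G^n|. \tag{27}$$

The second assertion of Theorem 1(b) therefore follows from the first.

Suppose that $\Phi_G^k$ is infinite for some $k$. Any distribution $Q$ gives arbitrarily small probability to some $\varphi\in\Phi_G^k$, and some source has divergence at least $e^{-k}\log(1/Q(\varphi))-\log2$ from $Q$. Thus $\bar R_n(G)=\infty$ for all $n\ge k$.

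Otherwise, $G$ is the automorphism group of a countable $\omega$-categorical structure (Cameron, 1990). A structure is *stable* if no formula orders arbitrarily long sequences of tuples. It is *monadically stable* if its theory remains stable under every expansion by unary predicates. We use three results.

- The automorphism group of a countable $\omega$-categorical monadically stable structure is tame (Bodor, 2024, Theorem 1.2).
- In an unstable theory, some formula with parameters and two single variables has the order property (Simon, 2021).
- If a countable theory is stable but not monadically stable, then in some model there are disjoint infinite sets $A,B,C$ on which a formula with parameters defines a bijection $A\times B\to C$. This is Lemma 4.2.6 of Baldwin and Shelah (1985), in the form stated by Braunfeld (2022, Theorem 2.1).

So if $G$ is not tame, there is a $G$-invariant relation $\theta$ that realizes one of the following configurations in every finite size. Here $\bar e$ is a tuple of symbols of fixed length.

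- **Order.** There are symbols $a_i,b_i$, for $i\le k$, such that $\theta(a_i,b_j,\bar e)$ holds exactly when $i<j$.
- **Grid.** There are distinct symbols $a_i,b_j,c_{ij}$, for $i,j\le\sqrt k$, such that $\theta(a_i,b_j,c_{i'j'},\bar e)$ holds exactly when $(i,j)=(i',j')$.

By discarding indices from a larger configuration, we may assume that none of these symbols occurs in $\bar e$. In the order case, we may also assume that symbols with different indices are distinct.

**Proof of Theorem 1(b)** Let $t$ be a large absolute constant, and let $k$ be the largest square with $8tk\le n$. Let $w$ be uniform on $\{0,1\}^k$. We encode $w$ in an intensity $\lambda_w$ of mass at most $3tk+o(k)\le n/2$. Let $\Psi$ be the $G$-pattern of the Poisson sample in random order. We show that $\Psi$, together with side information of small entropy, determines $w$.

Call the entries of $\bar e$ *anchors*. In the grid case, the $a_i$ and $b_j$ are anchors too. Give each anchor intensity $k^{1/4}$. With probability $1-o(1)$ all anchors appear, and we send the rank of each in order of first appearance. Otherwise we send $w$ itself. This side information has entropy $o(k)$.

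*Grid case.* Give $c_{ij}$ intensity $tw_{ij}$. The relation $\theta$ identifies every observed $c_{ij}$. We also send the set of pairs $(i,j)$ with $w_{ij}=1$ whose symbol was not observed. This has entropy at most $k\,\mathbb H_2(e^{-t})$, where $\mathbb H_2$ is the binary entropy. These data determine $w$.

*Order case.* If $w_i=0$, give $a_i$ intensity $t$, and call $i$ *good* when its count lies in $[1,2t]$. If $w_i=1$, give $b_i$ intensity $3t$, and call $i$ good when its count exceeds $2t$. Each index is bad with probability at most some $\beta$, where $\beta\to0$ as $t\to\infty$.

Send the bad indices and their bits. Also indicate, in order of first appearance, which observed symbols belong to bad indices. This has entropy at most $k(2\mathbb H_2(\beta)+\beta)+o(k)$.

The counts now show which of the good symbols are $a$'s and which are $b$'s. For each good $b_j$, the relation $\theta$ gives the number of good $a_i$ with $i<j$. This determines the subword of $w$ on the good indices, and hence determines $w$.

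In either case, taking $t$ large gives $I(w;\Psi)\ge k/2$ for large $n$. Let $N$ be the length of the sample. Conditioning on $N$ gives

$$I(w;\Psi)\le\mathbb H(N)+\bar R_n(G)+k\Pr(N>n)=\bar R_n(G)+o(n).$$

Therefore $\bar R_n(G)\ge n/(17t)$ for all large $n$. ∎
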